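# Short Proofs for the Never-Worse Relation in Parametric and Weighted MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Engelen, Pérez and Rao showed that deciding the never-worse relation of a parametric Markov decision process is coETR-complete, and that it remains hard with one action and two vertices to compare. We give a short proof of this theorem from the definitions. The lower bound uses a single transition. The upper bound compares a discounted solution of the Bellman equations with an undiscounted one, so it needs no graph analysis and no uniqueness of solutions. We also give short proofs of two companion results for trivially parametric models: non-negative weights can be removed, and the equivalence classes of a non-weighted Markov chain can be computed in polynomial time.

## 1 Introduction

Markov decision processes (MDPs) model systems in which choices alternate with random events. Many verification questions about them come down to computing a maximal reachability probability. The models are large and their probabilities are often only partly known. It is therefore useful to compare states in a way that is valid for all admissible probabilities.

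Le Roux and Pérez [10] studied such a comparison, the *never-worse relation* (NWR), and proved it coNP-complete when only the supports of the distributions are prescribed. Engelen, Pérez and Rao [6] allowed polynomials on transitions and weights on targets. Their main theorem [6, Theorem 4] states that the NWR is then complete for coETR, the complement of the existential theory of the reals. As they note, hardness also follows from [9, 13].

The hardness proof in [6] starts from systems of strict inequalities on a bounded domain. The hardness of that problem rests in turn on quantitative real algebraic geometry [9, 12]. The membership proof treats the Bellman equations as having a unique solution. This fails in the presence of end components (Example 1), so a further argument is needed. Common ways to exclude the spurious solutions are to assume that end components have been eliminated, as in [8], or to add a witness strategy and a ranking function [5].

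**Our contribution.** Section 3 proves the main theorem without any of these tools. Its only outside ingredients are the contraction principle and the Bolzano–Weierstrass theorem. The key observation is that refuting the NWR only requires *strict* inequalities between values. We thus never have to define the values exactly: a lower bound on one side and upper bounds on the other suffice.

Sections 4 and 5 replace the two longest arguments of [6], both of which partition the graph into layers and assign very small probabilities to some edges. We remove non-negative weights from trivially parametric MDPs by applying an increasing function to all values. We find the equivalence classes of a non-weighted trivially parametric Markov chain by changing one distribution. The main theorem does not depend on these two sections. We do not revisit the coNP results or the pruning algorithm of [6].

Several ingredients are known. The one-transition gadget appears in Junges, Katoen, Pérez and Winkler [9, Proposition 4], and the reduction to one quartic equation is classical [3, 11]. So are the description of values as a least fixed point (see [5]) and the vanishing-discount method [2]. Discounting is used to certify lower bounds on reachability in [14, 15]. Closest to our encoding, Brice et al. [4] put an existentially quantified discount factor in a real formula to decide a strict threshold problem for team games. The order property of averages used in Section 4 also underlies the drift partitions of [10]. What we add is the direct derivation of the three theorems.

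## 2 Preliminaries

Inequalities and maxima of vectors are taken componentwise.

### 2.1 Stochastic models

We use the models of [6].

**Definition 1.** A *weighted parametric MDP* (wpMDP) is a tuple $\mathcal M=(S,A,X,\delta,T,\rho)$. Here $S$, $A\neq\emptyset$ and $X$ are finite sets of states, actions and parameters, $T\subseteq S$ is a set of targets, $\delta:(S\setminus T)\times A\times S\to\mathbb Q[X]$ labels the transitions, and $\rho:T\to\mathbb Q$ gives the weights. There is a target $\mathit{fail}$ of weight $0$, and a state-action pair with no specified transition leads to it. We call $\mathcal M$ a *pMDP* if $T=\{\mathit{fin},\mathit{fail}\}$ and $\rho(\mathit{fin})=1$.

As in [6, Remark 3], we assume that weights are non-negative. Appendix A removes this assumption from the upper bound.

The *vertices* of $\mathcal M$ form the set $V=S\cup((S\setminus T)\times A)$, and the pairs are called *nature vertices*. The successors of a non-target state $s$ are the pairs $(s,a)$. The successors of $(s,a)$ are the states $s'$ with $\delta(s,a,s')\not\equiv0$. Targets have no successors.

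A valuation $X\to\mathbb R$ is *graph preserving* if, at each nature vertex, the polynomials leading to its successors take positive values that sum to $1$. We write $\mathrm{GP}(X)$ for this conjunction of polynomial constraints.

The model is *trivially parametric* if every transition has its own parameter as its label. A graph-preserving valuation is then a free choice, at each nature vertex, of a full-support distribution on its successors.

### 2.2 The values of a wpMDP

Fix a graph-preserving valuation. A *strategy* $\sigma:S\setminus T\to A$ determines a $V\times V$ matrix $P_\sigma$. The row of a non-target state $s$ has a single $1$, in column $(s,\sigma(s))$. The row of a nature vertex is its distribution, and the row of a target is zero.

Extend $\rho$ by zero to $V$. For a target $t$, the entry $P_\sigma^k(u,t)$ is the probability of arriving at $t$ from $u$ after exactly $k$ steps. Hence the expected weights under $\sigma$ and the *values* are given by the vectors
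$$r_\sigma=\sum_{k\ge0}P_\sigma^k\rho,\qquad r=\max_\sigma r_\sigma .$$
The vector $r$ is denoted $\mathrm{Rew}^*_{\mathsf{val}}$ in [6].

The *Bellman operator* $B:\mathbb R^V\to\mathbb R^V$ is defined by
$$(Bx)(u)=\begin{cases}\rho(u)&\text{if }u\in T,\\ \max_{a\in A}x(u,a)&\text{if }u\in S\setminus T,\\ \sum_{s'}\delta(s,a,s')\,x(s')&\text{if }u=(s,a).\end{cases}$$
It is monotone and $1$-Lipschitz in the maximum norm. For every $x$ we have $Bx\ge\rho+P_\sigma x$ for all $\sigma$, with equality when $\sigma$ picks a maximising action at each state.

### 2.3 The never-worse relation

**Definition 2.** For $v\in V$ and $W\subseteq V$, we write $v\trianglelefteq W$ if every graph-preserving valuation admits some $w\in W$ with $r(v)\le r(w)$. We write $v\sim w$ if $r(v)=r(w)$ for every graph-preserving valuation.

The class ETR consists of the problems that reduce in polynomial time to the satisfiability over $\mathbb R$ of a Boolean combination of polynomial equations and inequalities with rational coefficients. Their complements form coETR.

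## 3 The Complexity of the NWR

**Theorem 1** ([6, Theorem 4]). *Given a wpMDP, a vertex $v$ and a set of vertices $W$, deciding whether $v\trianglelefteq W$ is coETR-complete. It is coETR-hard already for pMDPs with three states and one action, with $W$ a singleton.*

### 3.1 Deciding the NWR is coETR-hard

Let $\psi$ be a quantifier-free formula over the reals. We first recall how to compute a non-negative polynomial $f$ of degree at most $4$ that has a real zero if and only if $\psi$ is satisfiable.

Push negations inward and write every atom as $p\ge0$ or $p>0$, splitting equations in two. Replace these atoms by $p-z^2$ and $pz^2-1$ respectively, with a fresh variable $z$ each time. Replace disjunctions by products and conjunctions by sums of squares. By induction, an assignment satisfies $\psi$ if and only if it extends to a zero of the resulting arithmetic circuit. Now give each gate a variable. The gate definitions and the condition that the output is $0$ are equations $g_i=0$ of degree at most $2$. Put $f=\sum_i g_i^2$.

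Consider the pMDP with states $s,\mathit{fin},\mathit{fail}$, one action $a$, and the single transition
$$\delta(s,a,\mathit{fin})=1+f .$$
Its graph-preserving valuations are exactly the zeros of $f$, and each of them gives $r(\mathit{fin})=1>0=r(\mathit{fail})$. Therefore $\mathit{fin}\trianglelefteq\{\mathit{fail}\}$ if and only if $\psi$ is unsatisfiable. ∎

The same instance shows that deciding $\sim$ is coETR-hard.

### 3.2 Deciding the NWR is in coETR

It is not enough to ask for one solution of $y=By$ with $y(v)>y(w)$ for all $w\in W$.

**Example 1.** Let $s$ have an action $a$ that returns to $s$, and an action $b$ that leads to $\mathit{fin}$ and $\mathit{fail}$ with probability $1/2$ each. Then $r(s)=r(s,b)=1/2$, so $s\trianglelefteq\{(s,b)\}$. Yet $y=By$ has a solution with $y(s)=y(s,a)=1$ and $y(s,b)=1/2$. The encoding in the appendix of [6] also sets vertices with no path to a target to zero, but here there are none.

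Such a solution is still an upper bound on the values, and discounting supplies lower bounds.

**Lemma 1.** *Fix a graph-preserving valuation.*

*(a) If $y\ge0$ and $y\ge By$, then $r\le y$.*

*(b) If $0\le\lambda<1$ and $x=\lambda Bx$, then $0\le x\le r$.*

*(c) We have $r=Br$, and $r$ is a limit of vectors $x$ as in (b).*

*Proof.* (a) For any $\sigma$, iterating $y\ge\rho+P_\sigma y$ and using $y\ge0$ gives $y\ge\sum_{k<m}P_\sigma^k\rho$ for all $m$. Hence $y\ge r_\sigma$.

(b) Choose $\sigma$ with $Bx=\rho+P_\sigma x$. Iterating $x=\lambda\rho+\lambda P_\sigma x$ gives $x=\sum_{k\ge0}\lambda^{k+1}P_\sigma^k\rho$, since $\lambda^mP_\sigma^mx\to0$. Hence $0\le x\le r_\sigma\le r$.

(c) For $0\le\lambda<1$ the map $\lambda B$ is a contraction, so it has a fixed point $x_\lambda$. By (b), we have $0\le x_\lambda\le r$. Along some sequence $\lambda\to1$, the $x_\lambda$ therefore converge to a vector $y$ with $0\le y\le r$. By continuity $y=By$, and (a) gives $y=r$. ∎

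We claim that $v\not\trianglelefteq W$ if and only if the following sentence holds, where $x$ and $y$ range over $\mathbb R^V$:
$$\exists X,\lambda,x,y:\quad \mathrm{GP}(X)\ \wedge\ 0\le\lambda<1\ \wedge\ x=\lambda Bx\ \wedge\ 0\le y=By\ \wedge\ \bigwedge_{w\in W}x(v)>y(w).\tag{1}$$

If (1) holds, then (a) and (b) give $r(v)\ge x(v)>y(w)\ge r(w)$ for all $w\in W$. Conversely, suppose that some graph-preserving valuation has $r(v)>r(w)$ for all $w\in W$. By (c), we can take $y=r$ and choose $\lambda$ and $x$ with $x$ close enough to $r$.

Finally, (1) can be written down in polynomial time. An equation $z=\max_i z_i$ becomes $\bigwedge_i z\ge z_i\wedge\bigvee_i z=z_i$, and all other constraints are polynomial. Exponents given in binary can be handled by repeated squaring with fresh variables. This completes the proof of Theorem 1. ∎

## 4 Removing Weights from Trivially Parametric MDPs

In this section $\mathcal M$ is trivially parametric. We show that only the order of its weights matters. We allow real non-negative weights, which changes nothing in Lemma 1.

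**Lemma 2.** *Let $\varphi:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ be strictly increasing with $\varphi(0)=0$. If some graph-preserving valuation has values $r$ for the weights $\rho$, then some graph-preserving valuation has values $\varphi\circ r$ for the weights $\varphi\circ\rho$.*

*Proof.* Put $y=\varphi\circ r$. A number is an average of a finite list, with all coefficients positive, exactly when it equals every entry or lies strictly between the least and the greatest entry. This condition is preserved by $\varphi$. Since $r=Br$, we can thus choose at each nature vertex $u$ a full-support distribution under which $y(u)$ is the average of $y$ over the successors.

Let $B'$ and $r'$ be the operator and the values for this valuation and the weights $\varphi\circ\rho$. As $\varphi$ commutes with maxima, we have $y=B'y$. Lemma 1(a) gives $r'\le y$.

Suppose that $y-r'$ has a positive maximum, and let $U$ be the set where it is attained. Then $U$ contains no target. On $U$ we have $y>0$, and hence $r>0$. Let $u\in U$.

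- If $u$ is a nature vertex, then $(y-r')(u)$ is an average of $y-r'$ over its successors. So they all lie in $U$.
- If $u$ is a state, a successor $u'$ with $r(u')=r(u)$ has $y(u')=y(u)$ and $r'(u')\le r'(u)$, so it lies in $U$. Thus every successor $u'$ outside $U$ has $r(u')<r(u)$.

For small $\varepsilon>0$, the vector $z=r-\varepsilon\mathbf 1_U$ is therefore non-negative and satisfies $Bz\le z$ on $U$. Outside $U$ we have $Bz\le Br=r=z$. Lemma 1(a) now gives $r\le z$, a contradiction. ∎

As in [6], let the targets be $t_0,\dots,t_n$ with $0=\rho(t_0)<\dots<\rho(t_n)$. The trivially parametric pMDP $\mathcal N$ constructed there has two new targets $\mathit{fin}$ and $\mathit{fail}$, and each $t_i$ becomes an ordinary state with one specified action. This action leads to $\mathit{fail}$ if $i=0$, and to $t_{i-1}$ and $\mathit{fin}$ if $i\ge1$.

**Theorem 2** ([6, Theorem 2]). *For $\mathcal M$ and $\mathcal N$ as above, and all $v\in V$ and $W\subseteq V$, we have $v\trianglelefteq W$ in $\mathcal M$ if and only if $v\trianglelefteq W$ in $\mathcal N$.*

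*Proof.* A graph-preserving valuation of $\mathcal N$ consists of one of $\mathcal M$ and the probabilities $q_1,\dots,q_n\in(0,1)$ of moving from $t_i$ to $\mathit{fin}$. The Bellman equations force the values $c_i$ of the $t_i$ to be $c_0=0$ and $c_i=q_i+(1-q_i)c_{i-1}$. In particular, $0=c_0<\dots<c_n<1$.

The equations on $V\setminus T$ are those of $\mathcal M$ with weights $c_i$. By Lemma 1, values are the least non-negative solution of the Bellman equations. So the values of $\mathcal N$ on $V$ are those of $\mathcal M$ with weights $c_i$.

For any choice of the $q_i$, take an increasing piecewise linear bijection $\varphi$ of $\mathbb R_{\ge0}$ with $\varphi(\rho(t_i))=c_i$. Apply Lemma 2 to $\varphi$ and to $\varphi^{-1}$. It follows that some valuation achieves $r(v)>r(w)$ for all $w\in W$ with the weights $\rho(t_i)$ if and only if some valuation does so with the weights $c_i$. ∎

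## 5 NWR Equivalences in Markov Chains

Let $\mathcal M$ be a trivially parametric pMDP with one action. Write $u\Rightarrow z$ if the chain started at $u$ visits $z$ with probability $1$, counting the starting vertex as visited. We use a standard fact about finite Markov chains [1, Section 10.1]: $u\Rightarrow z$ holds if and only if every vertex reachable from $u$ by a path avoiding $z$ has a path to $z$. This condition does not depend on the valuation and can be checked by two graph searches.

**Theorem 3** (the polynomial-time part of [6, Theorem 5]). *In a trivially parametric pMDP with one action, $u\sim w$ holds if and only if neither vertex has a path to $\mathit{fin}$, or some vertex $z$ satisfies $u\Rightarrow z$ and $w\Rightarrow z$. In particular, the equivalence classes can be computed in polynomial time.*

*Proof.* If the condition holds, then both values are always $0$, or both always equal $r(z)$.

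Conversely, let $C$ be an equivalence class. A vertex has positive value exactly when it has a path to $\mathit{fin}$, so we may assume that all members of $C$ have such a path. If $C$ is closed under successors, then $z=\mathit{fin}$ works.

Otherwise some $z\in C$ has a successor $z'\notin C$. This $z$ is a nature vertex, because a state has the same value as its only successor. Fix a graph-preserving valuation with $r(z')\ne r(z)$. Replace the distribution at $z$ by its average with the point mass at $z'$. The new valuation is still graph preserving; let $r'$ be its values.

For a vertex $u$, let $\beta_u$ be the probability of visiting $z$, and let $\alpha_u$ be that of reaching $\mathit{fin}$ without visiting $z$. Neither depends on the distribution at $z$. Splitting runs at their first visit to $z$ gives
$$r(u)=\alpha_u+\beta_u\,r(z),\qquad r'(u)=\alpha_u+\beta_u\,r'(z).$$
If $r'(z)=r(z)$, then $r'=r$. The Bellman equation at $z$ for the new valuation then reads $r(z)=\frac12r(z)+\frac12r(z')$, which is false. So $r'(z)\neq r(z)$. For every $u\in C$ we have
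$$r'(z)-r(z)=r'(u)-r(u)=\beta_u\,\bigl(r'(z)-r(z)\bigr),$$
and therefore $\beta_u=1$. ∎

An algorithm that collapses these classes, based on the result of [6], is implemented in [7].

## 6 Conclusions

The coETR-completeness of the NWR follows from one transition and one pair of Bellman systems. The lemma behind the upper bound also shows that, for trivially parametric MDPs with non-negative weights, any strictly increasing rescaling of the values that fixes $0$ can be realised. Since sentence (1) requires no preprocessing of the graph, it would be interesting to see how well solvers for real arithmetic handle it in practice.

## A Negative Weights

Theorem 4 of [6] is stated for pMDPs, so it does not need this appendix. For completeness, we show that membership in coETR also holds for weights of arbitrary sign.

Fix a graph-preserving valuation. Put $n=|V|$ and $R=\max_t|\rho(t)|$, and let $p\in(0,1]$ be a lower bound on the non-zero transition probabilities. For $0\le\lambda<1$, let $x$ be the fixed point of the contraction $\lambda B$. We have $x\ge\lambda\rho+\lambda P_\sigma x$ for every $\sigma$, with equality for some $\sigma$. Iterating gives
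$$x=\max_\sigma\sum_{k\ge0}\lambda^{k+1}P_\sigma^k\rho .$$

Fix $\sigma$ and a starting vertex, and let $\tau$ be the time at which a target is reached. A vertex that can reach a target under $\sigma$ does so in fewer than $n$ steps with probability at least $p^n$. By the Markov property, $\Pr(mn\le\tau<\infty)\le(1-p^n)^m$ for all $m\geq0$. Since $1-\lambda^{k+1}\le(k+1)(1-\lambda)$, the sum for $\sigma$ above differs from $r_\sigma$ at the starting vertex by at most
$$R(1-\lambda)\sum_{k\ge0}(k+1)\Pr(\tau=k)\;=\;R(1-\lambda)\sum_{j\ge0}\Pr(j\le\tau<\infty)\;\le\;\frac{Rn(1-\lambda)}{p^n}.$$
Taking maxima over $\sigma$, the same bound holds for every entry of $|x-r|$.

Consequently, $v\not\trianglelefteq W$ if and only if there are a graph-preserving valuation and $p,\lambda,x$ as above such that
$$p^n\bigl(x(v)-x(w)\bigr)>2Rn(1-\lambda)\qquad\text{for all }w\in W.$$
Indeed, these inequalities imply $r(v)>r(w)$ for all $w\in W$, and the converse follows by letting $\lambda\to1$. This condition is again an existential sentence of polynomial size. ∎
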